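# The Complexity of Intercausal Reasoning with Independent Uninstantiated Ancestors

Claude

*Autonomous unpublished manuscript*

## Abstract

Two causes of an observed effect may explain each other away for some priors of the remaining causes and support each other for other priors. We determine how hard it is to tell, from a conditional probability table with $N$ entries, whether explaining away holds for all priors when the causes are binary and independent. Time $N^{O(\log\log N)}$ suffices. Under the Exponential Time Hypothesis (ETH), time $N^{o(\log\log N)}$ does not suffice even to approximate the worst-case odds ratio within a factor $2^{(\log N)^{1-\delta}}$, for any fixed $\delta\in(0,1)$. A factor $N^\varepsilon$ is achievable in time $N^{O(\log(1/\varepsilon))}$, and under Gap-ETH this exponent is optimal up to a constant factor. Unconditionally, every exact criterion made of polynomial inequalities must contain a multiple of the hyperdeterminant of the table. We also show, under ETH, that recognizing Rayleigh and strongly Rayleigh distributions from their tables takes time $N^{\Theta(\log\log N)}$.

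## 1 INTRODUCTION

When a car fails to start, finding the battery flat usually makes an empty tank less likely. This pattern is called explaining away. Qualitative probabilistic reasoning aims to recognize it from the conditional distribution of the effect alone, so that the conclusion stays valid whatever the priors are. The property used for this purpose is *product synergy* (Henrion & Druzdzel, 1991; Wellman & Henrion, 1993), which also underlies search-based diagnosis (Henrion, 1991).

Druzdzel and Henrion (1993) discovered that explaining away can hold for every value of a third cause and yet fail when that cause is unobserved. Their remedy, *product synergy II*, is exact for one unobserved cause. For several, they proposed merging them into a single variable. The merged test covers all joint distributions of these causes, so it can reject a table for which explaining away always holds when the causes are independent. Independent causes are the standard assumption in two-level diagnostic networks. We ask whether this case has a usable exact criterion.

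The answer is unusual. Under ETH, the problem is neither solvable in polynomial time nor coNP-hard, and its complexity is $N^{\Theta(\log\log N)}$. The difficulty is not confined to borderline tables. It is just as hard to tell whether explaining away is overwhelmingly strong for all priors or overwhelmingly reversed for some.

Earlier hardness results concern different inputs. The matrix property in product synergy II is copositivity, which is coNP-complete for general matrices (Murty & Kabadi, 1987), but the matrices arising from tables have rank at most two. De Campos and Cozman (2005) treat inference in entire semi-qualitative networks. For the related property of real stability, Choe et al. (2004) noted decidability, and Raghavendra et al. (2017) gave a polynomial algorithm in two variables. Chin (2024) and Bläser et al. (2025) proved hardness of stability for polynomials of fixed degree. Our input is a single table, written out in full, whose size is already exponential in the number of variables. We know of no earlier superpolynomial lower bound for these properties in that setting.

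All causes are binary, with values 0 and 1, unless stated otherwise. Logarithms are to base 2, and $z^e$ abbreviates $\prod_i z_i^{e_i}$. Algorithms are deterministic and take rational inputs. Upper bounds on time omit a factor polynomial in the input length.

Section 2 gives the definitions, and Section 3 shows what merging loses. Section 4 contains the main results. Section 5 applies them to Rayleigh distributions. The proofs are in the appendix.

## 2 QUALITATIVE PROBABILISTIC NETWORKS

Let $a,b,x_1,\dots,x_k$, with $k\ge1$, be the direct predecessors of $c$, and let them be mutually independent. Suppose that the outcome $C$ is observed. The *table*

$$f(a,b,x)=\Pr(C\mid a,b,x)$$

has $N=2^{k+2}$ entries, which lie in $(0,1)$ unless we say otherwise. Fixing $a$ and $b$ gives one of its four *slices*. Let $f_{ab}(p)$ be the expectation of a slice when $\Pr(x_i=1)=p_i$. By Bayes' theorem, the posterior odds ratio of $a$ and $b$ is

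$$\rho(p)=\frac{f_{11}(p)\,f_{00}(p)}{f_{10}(p)\,f_{01}(p)}$$

for all non-degenerate priors of $a$ and $b$. Explaining away at $p$ means $\rho(p)\le1$.

**Definition 1 (product synergies I and II)** *Negative product synergy I holds if the odds ratio is at most 1 for every instantiation of $x$. Negative product synergy II holds if it is at most 1 for every joint distribution of $x$.*

The second condition is the matrix condition of Druzdzel and Henrion (1993), applied to the merged variable. The condition needed for independent causes lies between the two.

**Definition 2 (worst-case odds ratio)** *Let $\rho^*=\max_{p\in[0,1]^k}\rho(p)$. Explaining away holds for all priors if $\rho^*\le1$.*

In terms of the odds $z_i=p_i/(1-p_i)$ and the multi-affine polynomials $F_{ab}(z)=\sum_x f(a,b,x)z^x$, we have

$$\rho^*=\sup_{z>0}\frac{F_{11}(z)F_{00}(z)}{F_{10}(z)F_{01}(z)}.\tag{1}$$

Formula (1) also defines $\rho^*$ for non-negative tables with no zero slice. Multiplying a table by a positive constant does not change it.

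Our lower bounds use two standard hypotheses. *ETH* says that, for some $c_0>0$, satisfiability of 3-CNF formulas with $n$ variables cannot be decided in time $O(2^{c_0n})$. It also excludes time $2^{o(n)}$ when $n$ counts literal occurrences (Impagliazzo et al., 2001).

*Gap-ETH* (Dinur, 2016; Manurangsi & Raghavendra, 2017), in its usual bounded-occurrence form, asserts that there are constants $c_0,\gamma,\Delta>0$ with the following property. Among 3-CNF formulas with $n$ variables, each in at most $\Delta$ clauses, time $O(2^{c_0n})$ does not suffice to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\gamma$ of the clauses.

## 3 INDEPENDENT UNINSTANTIATED ANCESTOR NODES

Take $k=2$, and let the probability of the effect depend only on how many of the four causes are present.

| Causes present | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
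| Probability of $C$ | 0.01 | 0.1 | 0.8 | 0.9 | 0.95 |

If $x_1=x_2$ is a fair coin, the odds ratio is $0.875\cdot0.405/0.5^2>1.4$. Product synergy II therefore fails. For independent causes, put $u=z_1+z_2$ and $v=z_1z_2$. Then

$$F_{10}F_{01}-F_{11}F_{00}=0.002+0.071u+(0.55u^2-0.4695v)+0.625uv+0.05v^2,$$

which is positive because $u^2\ge4v$. So explaining away holds for all priors, and the reason is the inequality between the arithmetic and geometric means. With more causes, any polynomial inequality on the positive orthant can play this role.

## 4 PRODUCT SYNERGY UNDER INDEPENDENCE

### 4.1 UNIVERSALITY

**Theorem 1 (universality)** *Let $P$ and $Q$ be nonzero polynomials in $n$ variables, with non-negative coefficients and degree at most $d\ge1$ in each variable. There is an explicit non-negative table with $k=2dn$ uninstantiated causes such that*

$$\rho^*=\sup_{t>0}\frac{P(t)}{Q(t)}.$$

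Every real polynomial is a difference $Q-P$ of this kind. Its non-negativity on the positive orthant is thus equivalent to explaining away in some table. For what follows, it matters that the value is preserved exactly and that $k$ is linear in $n$.

### 4.2 POLYNOMIAL CRITERIA

Product synergy I compares $2\times2$ determinants with zero. An exact criterion needs a much larger polynomial.

Regard the table as a multilinear form in $r=k+2$ vectors of length two. Its *hyperdeterminant* $\mathrm{Det}(f)$ vanishes exactly when all partial derivatives of this form vanish at some tuple of nonzero complex vectors. It is irreducible over $\mathbb C$, and its degree is the coefficient of $u^r/r!$ in $e^{-2u}(1-u)^{-2}$ (Gelfand et al., 1994, Chapter 14).

**Theorem 2 (polynomial criteria)** *Suppose that the set of tables with $\rho^*\le1$ is described by a Boolean combination of sign conditions on finitely many nonzero polynomials in the entries. Then one of these polynomials is divisible by $\mathrm{Det}$. In particular, its degree is at least $\frac23(k+2)!$.*

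For $k=1,\dots,5$, the degree of $\mathrm{Det}$ is $4,24,128,880,6816$. That discriminants bound sets of non-negative polynomials is a known principle (Nie, 2012). Theorem 2 identifies a discriminant that no criterion for explaining away can avoid.

### 4.3 ALGORITHMS

**Theorem 3 (upper bounds)**

*(a) Whether $\rho^*\le1$ can be decided in time $N^{O(\log\log N)}$.*

*(b) Given $0<\varepsilon\le1/2$, one can compute in time $N^{O(\log(1/\varepsilon))}$ an interval containing $\rho^*$ whose endpoints have ratio at most $N^\varepsilon$.*

Part (a) applies a general decision procedure for real inequalities. Part (b) needs only linear programming. It raises the polynomials in (1) to a power and keeps their largest terms, in the spirit of Purbhoo (2008).

### 4.4 LOWER BOUNDS

Our main result says that both exponents are optimal up to constant factors. For $G>1$, the *$G$-gap problem* is to distinguish tables with $\rho^*\le1/G$ from tables with $\rho^*\ge G$.

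**Theorem 4 (lower bounds)**

*(a) Assume ETH, and fix $\delta\in(0,1)$. No algorithm solves the $G$-gap problem for $G=2^{(\log N)^{1-\delta}}$ in time $N^{o(\log\log N)}$.*

*(b) Assume Gap-ETH. There is $c_1>0$ such that, for every sufficiently small fixed $\varepsilon>0$, no algorithm solves the $G$-gap problem for $G=N^\varepsilon$ in time $O(N^{c_1\log(1/\varepsilon)})$.*

*Both statements hold for tables with entries of $O(\log^4N)$ bits in which every cause increases the probability of $C$ and negative product synergy I holds for $a$ and $b$.*

Under ETH, the exact problem is therefore not in P. It is not coNP-hard either, since Theorem 3(a) would then solve satisfiability in quasi-polynomial time.

The proof lets $k$ priors encode orderings, which carry $\Theta(k\log k)$ bits in case (a). Permutations were used for lower bounds of this order by Lokshtanov et al. (2018), and for truth-table inputs by Ilango (2020). Our construction makes a ratio of low-degree polynomials count the sets of tests that the encoded bits pass. Theorem 1 then turns this count into an odds ratio. For (a), the tests come from an adaptation of the constant-rate probabilistically checkable proofs of Ben-Sasson et al. (2016).

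### 4.5 INTERCAUSAL REASONING WITH INDIRECT EVIDENCE

Suppose that $c$ is binary and that we observe only a node whose sole predecessor is $c$. If the observation has likelihood ratio $\lambda$ in favor of $C$, the table $f$ is replaced by $1+(\lambda-1)f$. Weak evidence does not make the sign of the interaction easier to find.

**Theorem 5 (indirect evidence)** *Fix a rational $\lambda\ge0$ with $\lambda\ne1$. Whether explaining away holds for all priors under this evidence can be decided in time $N^{O(\log\log N)}$. Under ETH, it cannot be decided in time $N^{o(\log\log N)}$, even if all entries of $f$ lie in $[0.49,0.51]$.*

## 5 RAYLEIGH DISTRIBUTIONS

A distribution $\mu$ on $\{0,1\}^r$ is *Rayleigh* if every pair of coordinates is non-positively correlated under every reweighting proportional to $\mu(x)z^x$ with $z>0$ (Wagner, 2008). Reading $\mu$ as a likelihood, this says that every pair of causes exhibits explaining away for all priors.

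The distribution is *strongly Rayleigh* if $\sum_x\mu(x)z^x$ is real stable, that is, nonzero whenever all $z_i$ have positive imaginary part (Borcea et al., 2009). These are two of the main notions of negative dependence.

**Theorem 6 (negative dependence)** *Given all $N=2^r$ probabilities of a distribution, each of the Rayleigh and strongly Rayleigh properties can be decided in time $N^{O(\log\log N)}$. Under ETH, neither can be decided in time $N^{o(\log\log N)}$, even for positive probabilities of $(\log N)^{O(1)}$ bits.*

## 6 CONCLUSION

Merging uninstantiated ancestors gives a test that is sound but incomplete for independent causes. Under ETH, every sound polynomial-time test is incomplete, and it must miss even some tables in which explaining away is overwhelmingly strong for all priors. Without any hypothesis, exact polynomial criteria have factorial degree. Theorem 3(b) gives a trade-off between time and precision that is optimal under Gap-ETH. We do not know whether Theorem 4(b) follows from ETH alone.

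## APPENDIX: PROOFS

### Theorem 1 (universality)

**Proof:** Divide the odds into $n$ groups of size $2d$. Let $E_{i,j}$ be the $j$th elementary symmetric polynomial of group $i$, divided by $\binom{2d}{j}$. Write $P=\sum_eP_et^e$ and $Q=\sum_eQ_et^e$, and put

$$F_{00}=1,\qquad F_{01}=\prod_iE_{i,d},$$

$$F_{10}=\sum_eQ_e\prod_iE_{i,e_i},\qquad F_{11}=\sum_eP_e\prod_iE_{i,d+e_i}.$$

These polynomials are multi-affine with non-negative coefficients, so after scaling they define a table.

Fix $z>0$. By Newton's inequalities, $E_{i,j}/E_{i,j-1}$ is non-increasing in $j$. With $t_i=E_{i,d}/E_{i,d-1}$, it follows that

$$\frac{E_{i,d+j}}{E_{i,d}}\le t_i^{\,j}\le E_{i,j}\qquad(0\le j\le d).$$

Hence $F_{11}/F_{01}\le P(t)$ and $F_{10}\ge Q(t)$, so the odds ratio is at most $P(t)/Q(t)$. Conversely, given $t>0$, set all odds in group $i$ equal to $t_i$. Then $E_{i,j}=t_i^{\,j}$, and the odds ratio equals $P(t)/Q(t)$. □

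### Theorem 2 (polynomial criteria)

**Proof:** Let $\mathcal O$ be the set of positive arrays for which $\rho$ attains its maximum only in the interior of the cube. This set is open and invariant under scaling any slice. It is nonempty: the choice $F_{11}=\prod z_i$, $F_{00}=1$, $F_{10}=F_{01}=\prod(1+z_i)$ gives $\rho(p)=\prod p_i(1-p_i)$, and small positive perturbations of it lie in $\mathcal O$.

The function $\rho^*$ is continuous on $\mathcal O$. Scaling slice 11 scales $\rho^*$ by the same factor. Therefore

$$\mathcal S=\{f\in\mathcal O\cap(0,1)^N:\rho^*=1\}$$

is a semi-algebraic set of dimension $N-1$, and each of its points is a limit of tables with $\rho^*>1$. At each point of $\mathcal S$ some polynomial of the criterion must vanish, since otherwise all signs would be locally constant.

Take $f\in\mathcal S$ and an interior maximizer $p$. Let $\mathbf M=(f_{ab}(p))$. The function $\det\mathbf M$ has a local maximum of zero at $p$. Since $\mathbf M$ has rank one, its adjugate is $\mathbf v\mathbf u^T$ for nonzero vectors with $\mathbf M\mathbf v=0$ and $\mathbf u^T\mathbf M=0$. Moreover,

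$$0=\partial_i\det\mathbf M=\mathbf u^T(\partial_i\mathbf M)\mathbf v\qquad(1\le i\le k).$$

Evaluate the multilinear form at $\mathbf u,\mathbf v$ and the vectors $(1-p_i,p_i)$. Its derivatives in the first two arguments vanish. As a linear function of the argument belonging to $x_i$, it vanishes at both $(1-p_i,p_i)$ and $(-1,1)$, and hence identically. Thus $\mathrm{Det}(f)=0$.

Having dimension $N-1$, the set $\mathcal S$ is Zariski dense in the irreducible hypersurface $\mathrm{Det}=0$. So $\mathrm{Det}$ divides the product of the polynomials in the criterion, and therefore one of them.

Finally, $e^{-2u}(1-u)^{-2}$ is the square of the exponential generating function of the derangement numbers $d_r$. The degree is thus at least $2d_r\ge\frac23r!$. □

### Theorem 3 (upper bounds)

**Proof:** (a) We must decide whether $f_{11}f_{00}-f_{10}f_{01}>0$ somewhere on $[0,1]^k$. A system of $m$ polynomial equations and inequalities of degree at most $d$ in $k$ real unknowns can be decided in time $(md)^{O(k)}$ times a polynomial in the bit length (Renegar, 1992). Here $m=2k+1$ and $d=2k$, giving $k^{O(k)}=N^{O(\log\log N)}$.

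(b) Let $P=F_{11}F_{00}$ and $Q=F_{10}F_{01}$. For an integer $s\ge1$, both $P^s$ and $Q^s$ have a positive coefficient at each of the $K=(2s+1)^k$ exponents $e\in\{0,\dots,2s\}^k$. Let $\alpha_e$ be the logarithm of the coefficient in $P^s$, rounded down. Let $\alpha'_e$ be that in $Q^s$, rounded up. Compute

$$\nu=\max_e\ \max_{\theta\in\mathbb R^k}\ \min_{e'}\ \bigl(\alpha_e-\alpha'_{e'}+(e-e')\cdot\theta\bigr).$$

This takes $K$ linear programs with $K$ constraints each. They are bounded because $e'=e$ is allowed.

Put $z_i=2^{\theta_i}$. A sum of $K$ positive terms lies between its largest term and $K$ times that term, and each rounding costs a factor of at most two. Hence

$$2^\nu/K\le(\rho^*)^s\le4K\,2^\nu.$$

The resulting interval for $\rho^*$ has ratio $(2K)^{2/s}\le N^{2\log(2s+1)/s}$. Some $s=O(\varepsilon^{-1}\log\varepsilon^{-1})$ makes this at most $N^{\varepsilon/2}$, which leaves room to round the endpoints. The running time is polynomial in $K=N^{O(\log(1/\varepsilon))}$ and the input length. □

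### Theorem 4 (lower bounds)

A *block system* has $B$ blocks, each holding $T$ symbols from $\{0,\dots,T\}$, and $R$ tests. A test reads one symbol from each block in some nonempty set of blocks, and then accepts or rejects. Two tests *conflict* if they read a common block. We require that each test conflict with at most $\Gamma\le2^T$ tests, itself included, and be computable in time $2^{BT}$.

The system is *satisfiable* if some assignment of symbols passes all tests. It is *$\gamma$-unsatisfiable* if every assignment fails at least $\gamma R$ tests.

**Lemma 1 (from tests to tables)** *Fix a rational $\gamma\in(0,1/2]$. For a block system, let $h=\lfloor\gamma R/(2\Gamma)\rfloor$ and $G=2^{\lfloor\gamma h/4\rfloor-3}$, and suppose that $G\ge2$. In time $2^{O(BT)}$ one can either establish that the system is not satisfiable, or construct a table with $k=16BT$ such that*

- *$\rho^*\ge G$ if the system is satisfiable;*
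- *$\rho^*\le1/G$ if the system is $\gamma$-unsatisfiable.*

*The entries have $O(k^4)$ bits, the table is increasing in every cause, and negative product synergy I holds.*

**Proof:** *Encoding by orderings.* Give each block a set of $2T$ elements: items $1,\dots,T$ and $T$ separators. An ordering of this set encodes the word whose $i$th symbol is the number of separators before item $i$. Every word arises in this way.

A *certificate* that symbol $i$ has value $\ell$ is a pair $(S,S\cup\{i\})$, where $i\notin S$ and $S$ contains exactly $\ell$ separators. For a given ordering and a given $i$, exactly one certificate consists of two initial segments. It certifies the encoded value.

A *view* $v$ consists of a set of $h$ pairwise non-conflicting tests and a certificate for each symbol they read, such that all $h$ tests accept the certified values. It assigns a pair $(S_{vj},S'_{vj})$ to each block $j$, where we use $(\emptyset,\emptyset)$ for unread blocks. At most $\Gamma$ tests read any one block, so the number of views is at most

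$$(1+\Gamma)^B\,2^{4BT}\le2^{6BT}.$$

Given one ordering per block, call a view *consistent* if all its sets are initial segments. The consistent views correspond bijectively to the conflict-free $h$-sets of tests that accept the encoded assignment.

If the system is satisfiable, choosing tests one at a time shows that some orderings have at least

$$Y_1=\bigl((1-\gamma/2)R\bigr)^h/h!$$

consistent views. In particular, if there are no views at all, we report that the system is not satisfiable. If it is $\gamma$-unsatisfiable, all orderings have at most

$$Y_0=\bigl((1-\gamma)R\bigr)^h/h!$$

consistent views. We have $Y_0\ge1$, because $h\le(1-\gamma)R$. Also $Y_1/Y_0\ge e^{\gamma h/2}\ge64G^2$.

*Counting by a ratio.* Let $\beta=2^{20BT}$ and $\eta=2^{-4BT}$. Introduce a variable $t_{j\omega}$ for each element $\omega$ of each block $j$. Define

$$y_j(S)=\beta^{\binom{|S|}{2}}\prod_{\omega\in S}t_{j\omega},\qquad w_v=\prod_jy_j(S_{vj})\,y_j(S'_{vj}),\qquad Z=\prod_j\Bigl(\sum_Sy_j(S)\Bigr)^2,$$

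$$P=\Bigl(\sum_vw_v\Bigr)^2,\qquad Q=\sum_vw_v^2+\eta^2Z^2.$$

These polynomials have $2BT$ variables and degree at most four in each.

Suppose that the system is satisfiable, and take orderings that encode a solution. Give the $\ell$th element of each ordering the value $\beta^{-(\ell-1)}$. Then $y_j(S)\le1$, with equality on initial segments. Thus $\eta Z\le1$, every $w_v\le1$, and $W=\sum_vw_v\ge Y_1\ge1$. At this point,

$$P/Q\ge W^2/(W+1)\ge Y_1/2.\tag{2}$$

Suppose instead that the system is $\gamma$-unsatisfiable, and take any $t>0$. Normalize each $y_j$ to a probability distribution $\mu_j$. For incomparable sets $S,S'$,

$$\mu_j(S)\mu_j(S')=\beta^{-|S\setminus S'|\,|S'\setminus S|}\,\mu_j(S\cap S')\,\mu_j(S\cup S')\le1/\beta.$$

The sets with $\mu_j(S)>\beta^{-1/2}$ therefore form a chain. Choose an ordering of block $j$ in which they are all initial segments. Every inconsistent view now has $w_v\le\beta^{-1/2}Z$, so these views have total weight at most $\eta Z$. By the Cauchy–Schwarz inequality,

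$$P\le\Bigl(\sum_{v\text{ consistent}}w_v+\eta Z\Bigr)^2\le(Y_0+1)\,Q\le2Y_0\,Q.\tag{3}$$

*The table.* Apply Theorem 1 to $P/(8Y_0G)$ and $Q$, with $d=4$, and scale the entries into $[0,1]$. Then $k=16BT$. By (3), $\rho^*\le1/(4G)$ in the $\gamma$-unsatisfiable case. By (2), in the satisfiable case $\rho\ge4G$ at a point where all odds lie in $[\beta^{-2T},1]$. At any such point, all four $f_{ab}(p)$ are at least

$$\xi=(\text{least nonzero entry})\cdot(\beta^{-2T}/2)^k.$$

Add $\xi$ to every entry of slices 10 and 01, and add $\xi^2/(12G)$ to every entry of slices 00 and 11. At the point just described, the odds ratio falls by a factor of at most four. At any interior point, it rises by at most $1/(4G)$. This gives the two required bounds.

Before this addition, $f(1,1,x)f(0,0,x)=0$ for all $x$, because $F_{00}$ is constant and $F_{11}$ has no constant term. Every instantiated odds ratio is therefore now at most $1/(4G)$, so negative product synergy I holds.

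So far the entries have $O(k^3)$ bits. Multiply them by $L^{a+b+\sum x_i}$, where $L=2^{O(k^3)}$ is an integer exceeding the ratio of any two entries, and scale into $(0,1)$. The table becomes increasing in every cause. This operation only replaces $z$ by $Lz$ in (1), and it preserves the instantiated odds ratios. The entries now have $O(k^4)$ bits. All steps take time $2^{O(k)}$. □

The next lemma follows the design of Ben-Sasson et al. (2016), which combines routing with tensor powers of algebraic-geometry codes. We give a proof because we need a uniform construction and a particular arrangement into blocks. It uses two published results. Let $\mathbb F$ be the field with $2^{10}$ elements.

**Fact A.** *For $H=16\cdot32^i$, $i\ge1$, there is a linear code $\mathcal C\subseteq\mathbb F^H$ of dimension at least $H/16$ that contains the constant vectors, such that the span $\mathcal C'\supseteq\mathcal C$ of coordinatewise products of three codewords has distance at least $H/2$.*

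Indeed, Garcia and Stichtenoth (1996) give function fields over $\mathbb F$ of genus at most $32^i$ with at least $31\cdot32^i$ rational places. Take the functions whose only pole is at one such place and has order at most $2\cdot32^i$, and evaluate them at $H$ other rational places. The Riemann–Roch theorem gives the dimension. A nonzero word of $\mathcal C'$ has at most $6\cdot32^i$ zeros.

The tensor code $\mathcal C^{\otimes m}$ consists of the $m$-dimensional arrays whose axis-parallel lines all lie in $\mathcal C$. Its relative distance is the $m$th power of that of $\mathcal C$.

**Fact B** (Viderman, 2015). *For each $m\ge3$ there is $\kappa>0$ such that, for every linear code $\mathcal C$ of relative distance at least $1/2$, an array at relative distance $\theta$ from $\mathcal C^{\otimes m}$ lies outside $\mathcal C^{\otimes2}$ on at least a fraction $\kappa\theta$ of the two-dimensional axis-parallel planes.*

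**Lemma 2 (from formulas to tests)** *Fix $m\ge6$. There is a rational $\gamma\in(0,1/2]$ such that, for large $n$, a 3-CNF formula with $n$ literal occurrences can be converted in time $2^{o(n)}$ into a block system with*

$$BT=\Theta(n/\log n),\qquad R/\Gamma=\Omega(n^{1-5/m}).$$

*The system is satisfiable if the formula is, and $\gamma$-unsatisfiable otherwise.*

**Proof:** Constants may depend on $m$. By repeating literals, assume that each clause has exactly three. Choose the least $H$ in Fact A with $(H/16)^m\ge n$, so that $H^m=\Theta(n)$. Find $\mathcal C$ by exhaustive search, in time $2^{O(H^2)}=2^{o(n)}$.

Index its coordinates by $\mathbb Z_H$. Choose $I\subseteq\mathbb Z_H$ so that restriction is a bijection from $\mathcal C$ to $\mathbb F^I$. Every array on $X=I^m$ then has a unique *extension* in $\mathcal C^{\otimes m}$.

*Equations.* Place the literal occurrences at distinct points of $X$. Let the permutation $\sigma$ cycle through the occurrences of each variable, and let $\tau$ cycle through each clause. Both fix unused points. Let $s(u)\in\{0,1\}$ be the value of the variable that makes literal $u$ true, with $s=0$ at unused points. The formula is satisfiable exactly when some $y:X\to\mathbb F$ satisfies

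$$y\circ\sigma=y,\qquad\prod_{i=0}^2\,(y\circ\tau^i-s\circ\tau^i)=0.\tag{4}$$

Values outside $\{0,1\}$ satisfy no literal and can be replaced arbitrarily.

Every permutation of $I^m$ factors, in polynomial time, into $2m-1$ permutations that each alter one coordinate, in the order $m,\dots,1,\dots,m$. To see this, join the line in direction $m$ through each point to the line through its image. This bipartite multigraph is $|I|$-regular, so it has a proper edge coloring by $I$. Move each point along its line to the layer named by its color, route within the layers by induction, and move along the lines again.

Factor $\sigma$ and $\tau$ in this way, and introduce an unknown array for each intermediate composition. Then (4) becomes $O(1)$ equations on $X$ in $O(1)$ unknown arrays. Each has one of the forms

$$y'(u)-\sum_{\ell\in I}\chi_\ell(u)\,y(u[j\leftarrow\ell])=0,\qquad(y-s)(y'-s')(y''-s'')=0.\tag{5}$$

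Here $u[j\leftarrow\ell]$ is $u$ with coordinate $j$ replaced by $\ell$, and $\chi_\ell,s,s',s''$ are known arrays.

*Identities.* Replace all arrays in (5) by their extensions. Since $\mathcal C$ contains the constants, $u\mapsto y(u[j\leftarrow\ell])$ lies in $\mathcal C^{\otimes m}$. Each left-hand side thus becomes an array $g\in\mathcal C'^{\otimes m}$.

Let $\varphi_j$ replace every line in direction $j$ by the word of $\mathcal C$ that agrees with it on $I$. This linear map sends $\mathcal C'^{\otimes m}$ into itself and does not change values on $X$. Moreover, $\varphi_m\cdots\varphi_1g$ is the extension of $g|_X$. Therefore $g$ vanishes on $X$ exactly when there are $g_0,\dots,g_m\in\mathcal C'^{\otimes m}$ with

$$g_0=g,\qquad g_j=\varphi_jg_{j-1}\quad(1\le j\le m),\qquad g_m=0\tag{6}$$

on all of $\mathbb Z_H^m$. Checking (6) at a point $u$ uses only entries on the axis-parallel lines through $u$.

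*Tests.* An assignment consists of $A=O(1)$ arrays on $\mathbb Z_H^m$. They are meant to be the extended unknowns and the arrays $g_j$ for each equation. There is one test for each point $u$, so $R=H^m$. It reads all arrays at all points that differ from $u$ in at most two coordinates. It checks that every axis-parallel plane through $u$ lies in $\mathcal C^{\otimes2}$ or $\mathcal C'^{\otimes2}$, as appropriate, and that all identities (6) hold at $u$. If the formula is satisfiable, all tests can be passed.

Conversely, suppose that fewer than $\gamma R$ tests reject. By Fact B, each array is within relative distance $\gamma/\kappa$ of a word in its tensor code. For a fixed array and direction, at most a fraction $2\gamma/\kappa$ of the lines differ from that word in $H/2$ or more places.

If test $u$ accepts and $u$ is on no such line, then all lines through $u$ coincide with those of the nearby codewords, by the distance of the codes. These codewords therefore satisfy (6) outside a fraction $\gamma(1+2Am/\kappa)$ of the points. Choose $\gamma$ to make this fraction less than $2^{-m}$. The difference of the two sides of each identity lies in $\mathcal C'^{\otimes m}$, which has relative distance at least $2^{-m}$. So the identities hold everywhere, and the formula is satisfiable.

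*Blocks.* Use the $B=H^{m-1}$ cosets of the diagonal $\{(\ell,\dots,\ell)\}$ as blocks. Distinct points of a block differ in all $m$ coordinates, while points read by one test differ in at most four. A test thus reads at most one point per block.

Each point carries $10A$ bits. Pack $q=\lfloor(\log H)/(20A)\rfloor$ points into one symbol, and let $T=\lceil H/q\rceil$. A symbol needs at most $\sqrt H\le T$ values, so we may fix a surjection from $\{0,\dots,T\}$ onto its possible contents. This gives $BT=\Theta(n/\log n)$.

A test reads $O(H^2)$ blocks, and a block is read by $O(H^3)$ tests. We may therefore take $\Gamma=O(H^5)$, which is at most $2^T$ for large $n$. □

**Proof of Theorem 4:** (a) Apply Lemma 2 with $m>5/\delta$, and then Lemma 1. In time $2^{o(n)}$ we either settle the formula or obtain a table with

$$\log N=\Theta(n/\log n),\qquad\log G=\Omega(n^{1-5/m}).$$

For large $n$, $\log G\ge(\log N)^{1-\delta}$. An algorithm running in time $N^{o(\log\log N)}=2^{o(n)}$ would contradict ETH.

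(b) Take a formula as in Gap-ETH, with no unused variables. We may assume that $\gamma$ is rational and at most $1/2$. The tests are the $R\ge n/3$ clauses. Greedily color the variables with $2\Delta+1$ colors so that variables sharing a clause get different colors. For a large constant $T=2^s$, cut each color class into blocks of at most $Ts$ variables. Each symbol, read modulo $T$, stores $s$ bits.

This is a block system with $\Gamma=3\Delta Ts\le2^T$ and, for large $n$, $BT\le2n/s$. In time $2^{O(n/s)}$, Lemma 1 either settles the formula or gives a table with

$$\log N\le33n/s,\qquad G\ge N^{c_2/T},$$

where $c_2>0$ depends only on $\gamma$ and $\Delta$.

Let $T$ be the largest power of two not exceeding $c_2/\varepsilon$. Then $G\ge N^\varepsilon$, and $\log(1/\varepsilon)\le2s$ for small $\varepsilon$. The supposed algorithm would solve the Gap-ETH problem in time $2^{O(n/s)}+O(2^{66c_1n})$. This is a contradiction for $c_1=c_0/66$ and all sufficiently small $\varepsilon$. □

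### Theorem 5 (indirect evidence)

**Proof:** The upper bound is Theorem 3(a), applied to $1+(\lambda-1)f$.

For the lower bound, start from a table $f$ given by Theorem 4(a). Call it *good* if $\rho^*\le1/2$ and *bad* if $\rho^*\ge2$. Let $\Lambda=2/(\min f)^2$ and $J=2k\Lambda^2$, and put

$$\Psi(p,q)=\Lambda\bigl(f_{10}(p)f_{01}(q)-f_{11}(p)f_{00}(q)\bigr).$$

This function is multi-affine and bounded in absolute value by $\Lambda$ on $[0,1]^{2k}$. Its partial derivatives are therefore bounded by $2\Lambda$. If $f$ is bad, then $\Psi(p,p)<0$ for some $p$. If $f$ is good, then $\Psi(p,p)\ge1$ for all $p$, and hence

$$\Psi(p,q)+J\|p-q\|^2\ge1-k\Lambda^2/J=1/2.\tag{7}$$

We next replace the sum of squares in (7) by a single square. Introduce $2k$ causes with priors $\pi=(p,1-q)$. Put $\delta_i=(p_i-q_i)/2$ and $s=\prod_i(1+\delta_i)-1$. Then

$$\sum_i\delta_i-s+3ks^2\ge\tfrac14\sum_i\delta_i^2=\tfrac1{16}\|p-q\|^2.\tag{8}$$

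For $s\ge-1/2$, this follows from $\sum_i(\delta_i-\delta_i^2/4)\ge\ln(1+s)\ge s-s^2$. For $s<-1/2$, the left side is at least $-k/2+3k/4=k/4$, which suffices.

Define the multi-affine function

$$g=\frac{\Psi+16J(\sum_i\delta_i-s)}{48Jk}.$$

If $f$ is good, (7) and (8) give $g+s^2\ge1/(96Jk)$ everywhere. If $f$ is bad, then $s=0$ and $g<0$ at some point.

Let $e_2=\sum_{i<j}\pi_i\pi_j$. Consider the table whose multi-affine extension is

$$f'(a,b,\pi)=1-\epsilon\bigl(e_2+(a+b)s\bigr)-\epsilon^2ab\,g.$$

The functions $g,s,e_2$ and their first two derivatives are bounded by $2^{k^{O(1)}}$ on the cube. A sufficiently small $\epsilon=2^{-k^{O(1)}}$ therefore meets all the requirements below. Direct expansion gives

$$f'_{10}f'_{01}-f'_{11}f'_{00}=\epsilon^2\bigl(s^2+g(1-\epsilon e_2)\bigr).$$

So $a$ and $b$ exhibit explaining away for all priors in $f'$ exactly when $f$ is good.

Finally, define $f''$ by $1+(\lambda-1)f''=\frac{1+\lambda}{2}f'$. Since $f'$ is uniformly close to 1, the entries of $f''$ lie in $[0.49,0.51]$. This table has $2^{2k+2}$ entries and is computable in polynomial time, so Theorem 4(a) gives the result. □

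### Theorem 6 (negative dependence)

**Proof:** Failure of the Rayleigh property for a given pair, and failure of stability, are existential statements about $O(r)$ real unknowns with $O(r)$ constraints of degree $O(r)$. The upper bounds follow as in Theorem 3(a). For the lower bounds, we keep the notation of the preceding proof.

*Rayleigh distributions.* For a pair $i,j$ of causes in $f'$, explaining away means $f'\,\partial_i\partial_jf'-\partial_if'\,\partial_jf'\le0$ on the cube. This expression equals

$$-\epsilon\,\partial_i\partial_j\bigl(e_2+(a+b)s\bigr)+O\bigl(\epsilon^2\,2^{k^{O(1)}}\bigr).$$

In the coordinates $\pi$, the first derivatives of $s$ are at least $2^{-k}$ and its second derivatives are non-negative. The displayed mixed derivative is thus at least $2^{-k}$ for every pair except $\{a,b\}$. For small $\epsilon$, all those pairs exhibit explaining away. The distribution proportional to $f'$ is therefore Rayleigh exactly when $f$ is good.

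*Strongly Rayleigh distributions.* For $\theta\in\mathbb R^{2k}$, put $p_j=(1+\cos\theta_j)/2$ and $q_j=(1+\cos\theta_{k+j})/2$. Define

$$\tau(\theta)=\Psi(p,q)+J\sum_{j\le k}\bigl(1-\cos(\theta_j-\theta_{k+j})\bigr).$$

Since $(p_j-q_j)^2\le1-\cos(\theta_j-\theta_{k+j})$, inequality (7) shows that $\tau\ge1/2$ if $f$ is good. If $f$ is bad, $\tau$ is negative somewhere. Expand

$$\tau=\sum_{e\in\{-1,0,1\}^{2k}}\tau_e\exp(\mathrm i\,e\cdot\theta).$$

The coefficients are rational, and $\tau_e=\tau_{-e}$. Rescale $\tau$ by a positive rational so that $\sum_e|\tau_e|\le1/2$.

Let $h_{-1}=1$, $h_0=(z+w)/2$ and $h_1=zw$. Define the multi-affine polynomial

$$U(z,w)=\prod_jh_0(z_j,w_j)-\sum_e\tau_e\prod_jh_{e_j}(z_j,w_j).$$

Every point of the unit torus can be written as $z_j=\exp(\mathrm i(\theta_j+\psi_j))$, $w_j=\exp(\mathrm i(\theta_j-\psi_j))$ with $\cos\psi_j\in[0,1]$. Then $\exp(-\mathrm i\sum\theta_j)\,U$ is a real multi-affine function of the numbers $\cos\psi_j$, so its modulus is largest at a vertex of their cube. At the all-ones vertex it equals $1-\tau(\theta)\ge1/2$. At every other vertex its modulus is at most $1/2$.

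By the maximum principle, the maximum of $|U|$ on the closed unit polydisc is therefore $1-\min\tau$. It is below 1 if $f$ is good and above 1 if $f$ is bad.

We now use the construction in Ruelle's (2010) characterization of Lee–Yang polynomials. With $\Pi=\prod_jz_jw_j$, let

$$\Phi=(1+uU)+v(U+u\Pi).$$

On the torus $U=\Pi\,\overline U$, so $|U+u\Pi|=|1+uU|$ there. If $f$ is good, then $1+uU$ has no zero on the closed polydisc. The maximum principle gives $|U+u\Pi|\le|1+uU|$ throughout it, so $\Phi$ has no zero in the open polydisc. If $f$ is bad, choose an interior point with $|U|>1$. Then $u=-1/U$, $v=0$ gives a zero in the open polydisc.

Substitute $(\zeta_j-\mathrm i)/(\zeta_j+\mathrm i)$ for the $j$th of the $4k+2$ variables of $\Phi$, and multiply by $\prod_j(\zeta_j+\mathrm i)$. The result $\widehat\Phi$ is multi-affine, and it is stable exactly when $f$ is good. Its coefficients are real and rational, because complementary monomials of $\Phi$ have equal rational coefficients. The coefficient of $\prod_j\zeta_j$ is $\Phi(1,\dots,1)=4-2\tau(0)\ge3$.

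Replace every $\zeta_j$ by $\zeta_j+L$, where the integer $L$ exceeds the sum of the absolute values of the coefficients of $\widehat\Phi$. This real translation does not affect stability, and it makes all coefficients positive. After normalization they form a distribution on $2^{4k+2}$ points, with probabilities of $k^{O(1)}$ bits. It is strongly Rayleigh exactly when $f$ is good, and Theorem 4(a) completes the proof. □
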